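\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,setspace}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eop}{\hfill\rule{0.5em}{0.5em}}

\begin{document}
\title{\textbf{Whole-Portfolio versus Deal-by-Deal Contracting:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Should a fund manager be paid on each deal or on the fund as a whole? Rezaei
(2021) answers this question in a risk-neutral model with two projects, hidden
binary effort and privately observed quality. I give a short proof of the main
results for the problem solved there, in which the investor induces effort on
both projects and a prescribed investment rule using nonnegative, uncapped
payments. A geometric payment schedule is optimal on the whole portfolio. It
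beats deal-by-deal pay above a correlation threshold, and low reputation of the
manager can only increase its advantage. The proof bounds the gains from effort
by multiples of a single payment. It uses no perturbation argument, covers both
correlation regimes and both kinds of manager with one estimate, and yields the
threshold in closed form.
\end{abstract}

\onehalfspacing

\section{Introduction}

A private equity fund is run by a general partner (GP) with money supplied by
limited partners (LPs). Their agreement may reward the GP separately for each
deal, or it may tie her reward to the return of the whole portfolio. Pooling
makes effort cheaper to motivate, since one reward serves two projects. Separate
contracts have the advantage that each can be fitted to its own project.

Rezaei (2021) settles this trade-off in a model with two projects. The GP can
work to improve each project, and she then decides in private whether it
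deserves funding. The LP seeks the cheapest nonnegative payments that induce
effort on both projects and sound investment decisions. The main result has
three parts. First, an optimal whole-portfolio contract is geometric in the
number of successes, with a scale given by one of two formulas depending on the
correlation between the projects. Second, the LP prefers this contract to
deal-by-deal pay above a correlation threshold. Third, such a preference carries
over to a GP who lacks reputation. These are Propositions 2, 3, 6 and 7 of that
paper, and I reprove all four.

The original proof, the only earlier one I know, begins by perturbing an optimal
contract to learn which constraints bind. It then divides the range of one
payment in two. In each range it eliminates a variable, derives upper and lower
bounds, and checks that they are compatible. For the non-reputable GP the case
analysis is carried out again, and a further calculation shows that the two
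answers agree.

The proof here rests on one observation. Let $y$ be the payment for exactly one
success, and let $p$ be the larger of the two probabilities that a bad project
succeeds. To keep the GP out of bad projects, the LP must pay at least $py$ for
no investment and at most $y/p$ for two successes. The gains from effort are
therefore at most fixed multiples of $y$, so $y$ must be large. A large $y$ makes
shirking lucrative, and the GP must be paid enough to forgo it. The geometric
contract meets the resulting lower bound exactly. The two regimes appear only as
the two terms of a maximum, and the non-reputable GP is covered by the same
bound. The formulas are also simple enough to give the threshold explicitly,
where the original establishes its existence.

The model, the geometric contract and the economic conclusions are due to Rezaei
(2021). They build on the work of Diamond (1984) and Laux (2001) on pooling
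projects, and on the treatment of fly-by-night operators in Axelson et al (2009).
Minimizing the cost of a fixed action is the approach of Grossman and Hart
(1983).

In method, the closest work concerns contracts that pay only on the outcome most
indicative of effort, scaled until the tightest incentive constraint binds. See
D\"utting et al (2019) for one task, and Saig et al (2026) for heterogeneous and
dependent tasks. My argument adapts that idea. Those models have no hidden
investment decision, which here rules out paying only for two successes. Keppo
and Li (2025) combine hidden effort with a private investment recommendation, for
a single opportunity. For evidence on the two payment methods, see H\"uther et al
(2020). No result from these papers is used in the proofs.

Section \ref{sec:model} sets out the model and the deal-by-deal benchmark.
Section \ref{sec:portfolio} gives the whole-portfolio contract and the
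comparison, Section \ref{sec:nonrep} treats the non-reputable GP, and Section
\ref{sec:conclusion} concludes. Appendix A contains the proofs. Appendix B
discusses limits on what the LP can pay.

\section{Model}\label{sec:model}

An LP (he) hires a GP (she) to manage two projects, $i=1,2$. Both parties are
risk-neutral. The LP supplies capital $I>0$ for each project, and the GP either
invests it or keeps it in a safe asset that returns $I$. A good project returns
$R$. A bad project $i$ returns $R$ with probability $p_i$ and $0$ otherwise,
independently of the other project. Label the projects so that $p_1\ge p_2\ge0$.
Write $p=p_1$ and suppose $p>0$.\footnote{If $p_1=p_2=0$, separate contracts
already give the LP the entire surplus.}

Without effort a project is bad. Effort on project $i$ costs the GP $c>0$ and
makes it good with probability $\lambda_i\in(0,1]$. After the contract is signed,
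the GP chooses her efforts, learns both qualities, and invests. The LP observes
neither effort nor quality. When indifferent, the GP acts as the LP wishes.

\begin{assumption}\label{as}
For $i=1,2$, $\;p_iR<I$ and $\lambda_i(R-I)>c$.
\end{assumption}

Thus $p<1$, and it is efficient to work on both projects and fund only the good
ones. By linearity of expectation, this policy yields the surplus
\[
S=(\lambda_1+\lambda_2)(R-I)-2c
\]
however the qualities are correlated. The GP's \emph{rent} is her expected pay
less her effort cost, and the LP's profit is the surplus generated less this
rent.

Throughout, I compare contracts that induce effort on both projects. Payments to
the GP are nonnegative and have no upper bound, as in the programs solved by
Rezaei (2021). Until Section \ref{sec:nonrep} the GP is \emph{reputable}, which
means that she may be paid for leaving capital uninvested. Set
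\[
r_i=\frac{p_i}{1-p_i},\qquad \lmax=\max\{\lambda_1,\lambda_2\},\qquad
\lmin=\min\{\lambda_1,\lambda_2\}.
\]

\subsection{Deal-by-deal contract}\label{sec:deal}

A deal-by-deal contract has a separate schedule $s_i\ge0$ on $\{0,I,R\}$ for each
project. Let $b$ be the GP's expected pay on project $i$ when it is bad and she
acts optimally. Then $b\ge s_i(I)$ and $b\ge p_is_i(R)$. Effort requires that a
good project be worth at least $b+c/\lambda_i$ to her. This exceeds $s_i(I)$, so
$s_i(R)\ge b+c/\lambda_i$. Hence $b\ge p_i(b+c/\lambda_i)$, that is,
$b\ge cr_i/\lambda_i$. She can secure $b$ by shirking, so her rent is at least
$cr_i/\lambda_i$. The schedule
\[
s_i(0)=0,\qquad s_i(I)=\frac{cr_i}{\lambda_i},\qquad
s_i(R)=\frac{c}{\lambda_i(1-p_i)}
\]
induces the efficient policy and leaves exactly this rent. This gives the
benchmark.

\begin{proposition}[Deal-by-deal benchmark]\label{prop:deal}
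Among deal-by-deal contracts that induce effort on both projects, the LP's
highest profit is $S-\Pi^{D}$, where
\[
\Pi^{D}=c\Big(\frac{r_1}{\lambda_1}+\frac{r_2}{\lambda_2}\Big).
\]
\end{proposition}

\section{Optimal Portfolio Contracting}\label{sec:portfolio}

\subsection{Correlation structure}

When the GP works on both projects, the probabilities of two, one and no good
projects are
\[
\alpha=\rho\lmin,\qquad \beta=\lambda_1+\lambda_2-2\alpha,\qquad
\gamma=1-\lambda_1-\lambda_2+\alpha .
\]
The correlation parameter $\rho$ is known to both parties. It ranges over the
values in $[0,1]$ for which $\gamma\ge0$. It will enter the solution only through
\[
\mu=\lmin\Big(1-\rho+\frac{\rho}{p}\Big)=\lmin\Big(1+\frac{\rho}{r_1}\Big),
\]
which is positive and strictly increasing in $\rho$. Note that
\[
\mu\ge\lmax\quad\Longleftrightarrow\quad
\rho\ge\rho^{*}=r_1\Big(\frac{\lmax}{\lmin}-1\Big).
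\]

\subsection{Whole-Portfolio Contract}

A whole-portfolio contract is a schedule $s\ge0$ on the six total returns
$0$, $I$, $R$, $2I$, $R+I$, $2R$.\footnote{As in Rezaei (2021), the six outcomes
are treated as distinct. This is automatic unless $R=2I$, when it uses the fact
that the LP sees whether capital was invested.} Write
\[
(x,y,z)=\big(s(2R),\,s(R+I),\,s(2I)\big).
\]
Call $s$ \emph{incentive compatible} if
\begin{enumerate}
\item[(a)] for each of the four quality profiles, it is optimal for the GP to
fund exactly the good projects, and
\item[(b)] it is optimal for her to work on both projects.
\end{enumerate}
All such contracts generate the surplus $S$. An \emph{optimal} contract is one
among them with the least expected pay.

With two bad projects, the GP could fund project 1 alone and expect at least
$py$. When only project 2 is good, she could fund both and expect at least $px$.
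So (a) implies
\begin{equation}\label{eq:invest}
z\ge py,\qquad y\ge px .
\end{equation}
It also implies $y\ge z$, so if she works on only one project she does best to
choose one with $\lambda_i=\lmax$. Her expected pay from working on zero, one or
two projects is then
\[
W_0=z,\qquad W_1=\lmax y+(1-\lmax)z,\qquad W_2=\alpha x+\beta y+\gamma z .
\]
Given (a), condition (b) is equivalent to
\begin{equation}\label{eq:effort}
W_2\ge\max\{W_0+2c,\;W_1+c\}.
\end{equation}

\begin{proposition}[Optimal whole-portfolio contract]\label{prop:whole}
For a reputable GP, an optimal contract is given by
$s^*(0)=s^*(I)=s^*(R)=0$ and
\begin{equation}\label{eq:opt}
z^*=py^*=p^2x^*,\qquad
y^*=\frac{c}{1-p}\,\max\Big\{\frac1\mu,\;\frac{2}{\lmax+\mu}\Big\}.
\end{equation}
Thus $z^*=2cr_1/(\lmax+\mu)$ if $\rho\ge\rho^*$, and $z^*=cr_1/\mu$ otherwise. If
$\rho>0$ and $\lmax<1$, every optimal contract has $(x,y,z)=(x^*,y^*,z^*)$.
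\end{proposition}

These are the two formulas in Proposition 2 of Rezaei (2021), because
\[
\frac{\lmax+\mu}{r_1}=\beta\,\frac{1-p}{p}+\alpha\,\frac{1-p^2}{p^2}.
\]
If $\rho=0$ or $\lmax=1$, the outcome $2R$ or $2I$, respectively, has probability
zero, and the payment at that outcome need not be unique.

The contract multiplies the GP's pay by $1/p$ for each success and cancels it
after any failure. A larger multiplier would tempt her to gamble on a bad project
1, and a smaller one would weaken her reason to work. The two terms in the
maximum deter shirking on one project and shirking on both. Let $\Pi^{W}$ be her
rent under $s^*$.

\begin{proposition}[The correlation threshold]\label{prop:compare}
For a reputable GP, the rent under the optimal whole-portfolio contract is
\begin{equation}\label{eq:rent}
\Pi^{W}=
\begin{cases}
c\,\dfrac{r_1+\lmax}{\mu}-c & \text{if }\rho\le\rho^*,\\[2ex]
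\dfrac{2cr_1}{\lmax+\mu} & \text{if }\rho\ge\rho^*.
\end{cases}
\end{equation}
Her expected pay is strictly decreasing in $\rho$, and the LP's profit is
strictly increasing. The LP strictly prefers whole-portfolio contracting if
$\rho>\rho^{**}$, strictly prefers deal-by-deal contracting if $\rho<\rho^{**}$,
and is indifferent at
\[
\rho^{**}=r_1\left(\frac{r_1+\lmax}
{\lmin\,(1+r_1/\lambda_1+r_2/\lambda_2)}-1\right).
\]
Moreover $\rho^{**}\le\rho^*$, so he weakly prefers whole-portfolio contracting
whenever $\rho\ge\rho^*$.
\end{proposition}

The reason for the last claim is that at $\rho=\rho^*$ the rent on the entire
portfolio is $cr_1/\lmax$. This is no more than the deal-by-deal rent on project
1 alone. If $\rho^{**}$ lies outside the range of $\rho$, one method wins
throughout. For an interior example, take
$(\lambda_1,\lambda_2,p_1,p_2)=(\frac12,\frac14,\frac13,\frac19)$, which gives
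$\rho^{**}=\frac3{10}$ and $\rho^*=\frac12$.

Comparative statics can be read from (\ref{eq:rent}). The rent rises with $p_1$
and falls with $\lmin$. It rises with $\lmax$ when $\rho<\rho^*$ and falls with
$\lmax$ when $\rho>\rho^*$. Raising $p_2$ toward $p_1$ increases $\Pi^D$ and
leaves $\Pi^W$ unchanged, so it favors the whole-portfolio contract.

\section{Non-Reputable GP}\label{sec:nonrep}

Suppose now that the LP cannot tell the GP from an impostor who has no projects.
Following Axelson et al (2009) and Rezaei (2021), he screens out impostors by
paying nothing unless the return exceeds the capital committed. Thus
$s_i(0)=s_i(I)=0$ in a deal-by-deal contract, and $s(w)=0$ for $w\le2I$ in a
whole-portfolio contract.

The GP can no longer be rewarded for rejecting two bad projects. As in Rezaei
(2021), the definition of incentive compatibility is changed in just that case:
when both projects are bad, she is to fund project 1 alone.

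\begin{proposition}[Non-reputable GP]\label{prop:nonrep}
For a non-reputable GP, an optimal whole-portfolio contract is obtained from
$s^*$ by replacing the payment at $2I$ with zero. In particular
$y=px=y^*$, and her rent is again $\Pi^W$. The LP's gain from choosing
whole-portfolio over deal-by-deal contracting is at least as large as with a
reputable GP. Hence any weak or strict preference for whole-portfolio contracting
carries over, and he weakly prefers it whenever $\rho\ge\rho^*$.
\end{proposition}

A reputable GP with two bad projects is paid $py^*$ for sure. A non-reputable GP
earns the same amount in expectation by gambling, so her incentives are
unchanged. The LP bears the cost of the gamble, and pooling makes it less
frequent.

\section{Conclusion}\label{sec:conclusion}

In the two-project model, the investment constraints tie the gains from effort to
the payment for one success. The least such payment that motivates effort
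determines the optimal contract. The correlation threshold follows by equating
two rents, and the effect of reputation follows by comparing how often a bad
project is funded.

\section{Appendix A: Proofs}

\subsection{Proof of Proposition \ref{prop:whole}}

Take any $(x,y,z)$ satisfying (\ref{eq:invest}) and (\ref{eq:effort}). By
(\ref{eq:invest}), $y-z\le(1-p)y$ and $x-y\le(1-p)y/p$. Therefore
\begin{equation}\label{eq:key}
\begin{aligned}
W_1-W_0&=\lmax\,(y-z)&&\le\;\lmax\,(1-p)\,y,\\
W_2-W_1&=\lmin\big[\rho\,(x-y)+(1-\rho)(y-z)\big]&&\le\;\mu\,(1-p)\,y,
\end{aligned}
\end{equation}
with equality in both lines when $z=py=p^2x$. By (\ref{eq:effort}), the second
difference is at least $c$ and the sum of the two is at least $2c$. Hence
$y\ge y^*$, and so $z\ge py\ge z^*$.

Let $W_j^*$ be the value of $W_j$ at $s^*$. There (\ref{eq:key}) holds with
equality, so the choice of $y^*$ makes (\ref{eq:effort}) an equality. Since $W_0$
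and $W_1$ are nondecreasing in $y$ and $z$,
\begin{equation}\label{eq:chain}
W_2\;\ge\;\max\{W_0+2c,\,W_1+c\}\;\ge\;\max\{W_0^*+2c,\,W_1^*+c\}\;=\;W_2^* .
\end{equation}

It remains to check that $s^*$ satisfies (a). It pays $z^*$ times one factor for
each project: $1/p$ for a success, $1$ for the safe asset, and $0$ for a failure.
By independence, funding a good project multiplies expected pay by $1/p>1$, and
funding a bad project $i$ multiplies it by $p_i/p\le1$. So (a) holds and $s^*$ is
optimal.

For uniqueness, let $\lmax<1$ and $\rho>0$, and suppose $W_2=W_2^*$. Both $W_0$
and $W_1$ are now strictly increasing in $z$, so equality in (\ref{eq:chain})
forces $z=z^*$. Then $y^*\le y\le z/p=y^*$. Finally, $W_2=W_2^*$ and $\alpha>0$
give $x=x^*$. \eop

\subsection{Proof of Proposition \ref{prop:compare}}

If $\mu\ge\lmax$, the constraint $W_2^*\ge W_0^*+2c$ binds, and the rent
$W_2^*-2c$ equals $z^*$. If $\mu\le\lmax$, the constraint $W_2^*\ge W_1^*+c$
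binds, and the rent equals $z^*+\lmax(1-p)y^*-c$. Substituting (\ref{eq:opt})
gives (\ref{eq:rent}).

As a function of $\mu>0$, this rent is continuous and strictly decreasing, and it
tends to infinity as $\mu\to0$. At $\mu=\lmax$ it equals
$cr_1/\lmax\le cr_1/\lambda_1\le\Pi^D$. So it crosses $\Pi^D$ exactly once, at
some $\mu^{**}\le\lmax$, and the first line of (\ref{eq:rent}) gives
$\mu^{**}=(r_1+\lmax)/(1+\Pi^D/c)$. The LP earns $S-\Pi^W$ or $S-\Pi^D$, and
neither $S$ nor $\Pi^D$ depends on $\rho$. All the claims follow from the
increasing change of variable $\rho=r_1(\mu/\lmin-1)$. \eop

\subsection{Proof of Proposition \ref{prop:nonrep}}

Take an incentive compatible contract for a non-reputable GP. Now let $z$ denote
her expected pay with two bad projects, so that $z=py$. Then (\ref{eq:invest})
and (\ref{eq:effort}) hold as before, and (\ref{eq:chain}) gives $W_2\ge W_2^*$.

Setting the payment at $2I$ in $s^*$ to zero affects only the option of funding
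nothing, which becomes worse. With two bad projects, funding project 1 alone
still yields $py^*=z^*$. So the prescribed choice is optimal in every quality
profile and has the same value as under $s^*$. The modified contract is therefore
incentive compatible and costs $W_2^*$.

Each time a bad project 1 is funded, the expected surplus falls by $I-pR>0$.
Under the whole-portfolio contract this happens with probability $\gamma$, so the
LP earns
\[
S-\Pi^W-\gamma\,(I-pR).
\]
Under a deal-by-deal contract that induces effort, the bound of Section
\ref{sec:deal} still gives a rent of at least $\Pi^D$. Also $ps_1(R)>0=s_1(I)$,
so project 1 is funded whenever it is bad. The LP therefore earns at most
\[
S-\Pi^D-(1-\lambda_1)(I-pR).
\]
Both projects can be bad only if project 1 is, so $\gamma\le1-\lambda_1$. His
gain from whole-portfolio contracting is thus at least $\Pi^D-\Pi^W$, which is
his gain with a reputable GP. \eop

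\section{Appendix B: Robustness}

In describing the model, Rezaei (2021) also asks that the LP's claim $w-s(w)$ be
nonnegative, and nondecreasing across equilibrium outcomes. The programs solved
there omit these two restrictions, and so do the propositions above. For a
reputable GP, the contract $s^*$ meets both, on the outcomes $2I<R+I<2R$, exactly
when
\begin{equation}\label{eq:cap}
x^*-y^*\le R-I .
\end{equation}
Necessity is monotonicity between $R+I$ and $2R$. Conversely, (\ref{eq:cap}) and
Assumption \ref{as} give
\[
y^*-z^*=(1-p)y^*=p(x^*-y^*)\le p(R-I)<(1-p)I .
\]
Hence $y^*-z^*\le R-I$ and $z^*<y^*<I$, so the LP's claim is positive at $2I$ and
nondecreasing from there. At the other outcomes the GP is paid nothing.

The schedules of Section \ref{sec:deal} always meet the restrictions, because
$s_i(R)-s_i(I)=c/\lambda_i<R-I$ and $s_i(I)<r_i(R-I)<I$. So wherever
(\ref{eq:cap}) holds, imposing the restrictions changes neither the optimality of
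these contracts nor their ranking. Condition (\ref{eq:cap}) is not automatic,
since $x^*-y^*\ge c/(p\mu)$ grows without bound as $p$ and $\rho$ tend to zero.

\end{document}
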